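# Greedy Keyword Selection under Two Constraints: A Short Proof of the Approximation Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A topic-focused Twitter monitor must choose at most $M$ keywords, of total cost at most $B$, that cover many target tweets. Li, Wang and Chang solve this problem in two greedy stages: they select $n$ keywords within the budget, and then keep at most $M$ of them. Their main theorem gives the approximation rate $\frac{M}{n}(1-e^{-1})^2$. The factor $M/n$ arises when $n>M$ and must be replaced by $1$ otherwise. Their proof applies to the first stage a guarantee that belongs to a different algorithm. The known valid guarantees that are strong enough to replace it require a nonlinear program or a computer. We give a short, self-contained proof of the slightly better rate $\frac25\min\{1,M/n\}$, for every normalized monotone submodular objective with positive additive costs. The proof uses one elementary inequality three times, followed by an averaging step.

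## 1. INTRODUCTION

Applications that follow a topic on Twitter collect their data by tracking keywords. Both the number of keywords and the number of collected tweets are limited. Li, Wang and Chang [6] model the choice of keywords as maximum coverage under a cardinality constraint $M$ and a budget constraint $B$. Their algorithm has two stages.

- *Budget stage.* It selects keywords greedily by gain per unit cost, and takes the better of this set and the best single keyword. We write $n$ for the size of the result.
- *Cardinality stage.* If $n>M$, it greedily keeps $M$ of these $n$ keywords.

Their main theorem [6, Theorem 5.3] states the rate $\frac Mn(1-e^{-1})^2$, with one factor $1-e^{-1}$ charged to each stage.

The first of these factors is not available. It is quoted from Sviridenko [8], whose algorithm also enumerates starting sets of three elements. The budget stage does not enumerate, and it can fall below $1-e^{-1}$ (Sec. 6). Thus, a complete proof must analyze the budget stage itself and reach the constant $(1-e^{-1})^2=0.3995\ldots$. The classical short analyses stop below this value.

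**Main Result** We prove that, for any normalized monotone submodular objective with positive additive costs, the unchanged algorithm has rate at least
$$\tfrac25\min\{1,M/n\}\;>\;(1-e^{-1})^2\min\{1,M/n\}.$$
The minimum makes explicit that the factor $M/n$ belongs to the case $n>M$, which is where it enters the proof in [6]. Without the minimum, the formula is false (Sec. 6).

**Budget Stage** Our main contribution, in Sec. 4, is a short proof that the budget stage has rate $2/5$. We compare the greedy run with three sets: an optimal set, that set without its costliest keyword, and that set without its two costliest keywords. We place the comparisons so that the second largest cost cancels. What remains is a pair of incompatible linear bounds on the largest cost.

**Cardinality Stage** In Sec. 5, we note that the cardinality stage keeps at least an $M/n$ fraction of the value, with no further factor $1-e^{-1}$. The main theorem follows.

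## 2. RELATED WORK

Two lines of work are relevant: guarantees for the budget stage, and techniques for analyzing greedy runs.

**Guarantees** The budget stage is known as *modified greedy* or *Greedy+Singleton*. Short arguments give the rates $0.316$ (Khuller *et al.* [4]), $0.357$ (Wolsey [10]) and $0.387$ (Cohen and Katzir [2]). The rate $1-e^{-1/2}\approx0.393$ is stated in [4], and its proof is repaired in [9]. All of these are below $(1-e^{-1})^2$.

We know of three analyses that exceed it. Tang *et al.* [9] prove $0.405$. Feldman *et al.* [3] prove $0.427$ with a numerical computation on a grid. Baliga *et al.* [1] determine the exact rate $0.42943\ldots$ with interval arithmetic and a branch-and-bound certificate, following the upper bound $0.42945$ of Kulik *et al.* [5].

The closest work is [9]. Combined with Lemma 5.1 below, it is the simplest earlier route to the theorem that we know. It tracks the first two optimal elements that greedy rejects, and derives relations among the costs and marginal values at those moments. These form a nonlinear program with seven variables and eight constraints, which is then bounded in an appendix. Our proof needs neither the rejection moments nor the program.

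**Techniques** The individual tools we use are known.

- The interpolated greedy curve and its growth inequality (Lemma 4.1) appear in similar forms in [3, 5, 9, 11], and descend from [7, 10].
- Setting aside costly or rejected optimal elements is used in [1, 3, 9]. In particular, Eq. 3 below is a version of a step in [9, Corollary 3.6].
- Comparing greedy with nested sets on consecutive intervals is used in [5].
- Lemma 5.1 is folklore.

What we add is the choice of intervals, which reduces the analysis to one parameter with no case distinctions. We do not improve the best known constant. All the tools are proved below, so the argument depends on no cited result.

## 3. OVERVIEW

In this section, we fix the notation and state the algorithm.

**Problem Abstraction** Let $K$ be a finite set of keywords. Each keyword $k$ has a cost $P(k)>0$, and $P(X)=\sum_{k\in X}P(k)$. Each set $X\subseteq K$ has a usefulness $U(X)$. We write
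$$\Delta(k\mid X)=U(X\cup\{k\})-U(X)$$
for the *gain* of $k$. Throughout, $U$ is normalized, monotone and submodular. That is, $U(\emptyset)=0$, and every gain $\Delta(k\mid X)$ is nonnegative and does not increase as $X$ grows.

In [6], $P(k)$ counts the tweets containing $k$, and $U(X)$ counts the target tweets containing a keyword of $X$. Then $\Delta(k\mid X)$ counts the target tweets that contain $k$ and no keyword of $X$, so the assumptions on $U$ hold.

**Keyword Selection Problem** *Given a budget $B>0$ and an integer $M\ge1$, maximize $U(X)$ over the sets $X\subseteq K$ with $P(X)\le B$ and $|X|\le M$.*

We denote the optimal value by $\mathrm{OPT}$, and the optimal value under the budget alone by $\mathrm{OPT}_B\ge \mathrm{OPT}$. We assume that some keyword costs at most $B$, since otherwise only the empty set is feasible.

We use two consequences of the assumptions. First, removing a keyword $k$ from a set lowers its usefulness by at most $\Delta(k\mid\emptyset)=U(\{k\})$. Second, adding the keywords of $Q\setminus X$ to $X$ one at a time gives
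$$U(Q)\le U(Q\cup X)\le U(X)+\sum_{k\in Q\setminus X}\Delta(k\mid X).\tag{1}$$

**Greedy Algorithm** The following is Alg. 5 of [6]. Ties are broken arbitrarily.

1. *Budget stage.* Start with $G_0=\emptyset$. A keyword $k\notin G_i$ *fits* if $P(G_i)+P(k)\le B$. While some keyword fits, form $G_{i+1}$ by adding a fitting keyword with the largest ratio $\Delta(k\mid G_i)/P(k)$. Let $G_\ell$ be the final set. Let $A$ be the more useful of $G_\ell$ and the best singleton of cost at most $B$, and let $n=|A|$.
2. *Cardinality stage.* If $n\le M$, return $S=A$. Otherwise, start with $S=\emptyset$, add to $S$ a keyword of $A\setminus S$ with the largest gain until $|S|=M$, and return $S$.

The set $A$ is called $\mathcal O'_B$ in [6].

## 4. BUDGET STAGE

We now show that $U(A)\ge\frac25\mathrm{OPT}_B$. This is trivial if $\mathrm{OPT}_B=0$. Otherwise, since scaling does not change the run, we assume in this section that $B=1$ and $\mathrm{OPT}_B=1$.

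### 4.1 Greedy Curve

Define $g:[0,1]\to\mathbb R$ by joining the points $(P(G_i),U(G_i))$ with line segments, and keeping $g$ constant after $P(G_\ell)$. Then $g$ is continuous and nondecreasing, $g(0)=0$, and $g\le U(A)$. Its slope between $P(G_i)$ and $P(G_{i+1})$ is the ratio of the keyword added to $G_i$.

Intuitively, as long as every keyword of a set $Q$ is affordable, the gap between $g$ and $U(Q)$ shrinks exponentially.

**LEMMA 4.1.** *Let $Q\subseteq K$ satisfy $U(Q)\ge q$ and $P(Q)\le p$, where $p>0$, and let every keyword of $Q$ cost at most $c$, where $0<c\le 1$. Then, for $0\le x\le y\le 1-c$,*
$$q-g(y)\le\bigl(q-g(x)\bigr)\,e^{-(y-x)/p}.$$

PROOF. Take $t\in(0,1-c)$ different from every $P(G_j)$, and let $G_i$ be the last greedy set with $P(G_i)<t$. Any $k\in Q\setminus G_i$ fits at $G_i$. So, for any such $k$, the run continues from $G_i$ with a ratio at least that of $k$, which means $\Delta(k\mid G_i)\le P(k)\,g'(t)$. By Eq. 1 and $g'(t)\ge0$,
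$$q\le U(G_i)+P(Q\setminus G_i)\,g'(t)\le g(t)+p\,g'(t).$$
Thus, the continuous function $e^{t/p}(q-g(t))$ has a nonpositive derivative at all but finitely many points of $[0,1-c]$. It is therefore nonincreasing on this interval. □

### 4.2 Three Comparisons

Let $a$ be the largest cost in an optimal set. If $a$ is small, the whole optimal set stays affordable for a long time. If $a$ is large, the rest of the optimal set is cheap, so greedy approaches its value quickly. The proof turns each observation into a bound on $a$.

**THEOREM 4.2.** *For a normalized monotone submodular $U$ and positive additive costs, the budget stage satisfies $U(A)\ge\frac25\mathrm{OPT}_B$.*

PROOF. Suppose that $U(A)<\frac25$, and take a set $O$ with $U(O)=1$ and $P(O)\le1$. Then $g<\frac25$ everywhere, and $U(\{k\})<\frac25$ for every $k\in O$. In particular, $O$ has at least three keywords.

Let $k_1,k_2$ be the two costliest keywords of $O$, with costs $a\ge b$, and put $r=1-a-b>0$. Removing either keyword loses less than $\frac25$ in usefulness. Hence Lemma 4.1 applies to each row of the following table.

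| $Q$ | $q$ | $p$ | $c$ | $[x,y]$ |
|---|---|---|---|---|
| $O$ | $1$ | $1$ | $a$ | $[0,\,1-a]$ |
| $O\setminus\{k_1,k_2\}$ | $1/5$ | $r$ | $b$ | $[0,\,r]$ |
| $O\setminus\{k_1\}$ | $3/5$ | $1-a$ | $b$ | $[r,\,1-b]$ |

The first row gives $\frac35<1-g(1-a)\le e^{-(1-a)}$, so
$$1-a<\ln\tfrac53.\tag{2}$$
The second row gives
$$g(r)\ge\tfrac15(1-e^{-1})>\tfrac1{10}.\tag{3}$$
The interval in the third row has length exactly $a$. With Eq. 3, this row gives $\frac15<\frac35-g(1-b)<\frac12\,e^{-a/(1-a)}$, so
$$a<(1-a)\ln\tfrac52.\tag{4}$$
By Eq. 2 and Eq. 4,
$$1=(1-a)+a<\ln\tfrac53\cdot\bigl(1+\ln\tfrac52\bigr)<0.52\cdot1.92<1,$$
which is a contradiction. □

The two logarithms can be checked by hand. The exponential series up to degree four gives $e^{0.52}>1.681>\frac53$ and $e^{0.92}>2.502>\frac52$.

We note that the proof does not owe its brevity to the round constant. It also gives the rate $0.405$ of [9]. Replace $\frac25$ by $0.405$, so that the $q$ column reads $1$, $0.19$, $0.595$. Eq. 2 becomes $1-a<\ln(1/0.595)<0.52$, and Eq. 3 becomes $g(r)\ge0.19(1-e^{-1})>0.12$. Eq. 4 is unchanged, because $(0.595-0.12)/0.19=\frac52$. The same product $0.52\cdot1.92$ gives the contradiction.

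## 5. CARDINALITY STAGE

It remains to bound the loss from keeping only $M$ keywords. Since greedy collects its largest gains first, averaging is enough.

**LEMMA 5.1.** *The cardinality stage satisfies $U(S)\ge\min\{1,M/n\}\,U(A)$.*

PROOF. If $n\le M$, then $S=A$. Otherwise, let the stage continue until it has taken all of $A$, and let $\delta_1,\dots,\delta_n$ be the successive gains. The keyword taken at step $j+1$ was available at step $j$, where its gain was at least $\delta_{j+1}$ by submodularity. Hence $\delta_j\ge\delta_{j+1}$, and
$$U(S)=\delta_1+\dots+\delta_M\ge\frac Mn(\delta_1+\dots+\delta_n)=\frac Mn\,U(A).\qquad\square$$

**Approximation Rate** We now combine the two stages.

**THEOREM 5.2.** *Let $U$ be normalized, monotone and submodular, and let the costs be positive and additive. If the budget stage returns $n$ keywords, then the final set $S$ satisfies both constraints, and*
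$$U(S)\;\ge\;\frac25\min\Bigl\{1,\frac Mn\Bigr\}\,\mathrm{OPT}_B\;\ge\;(1-e^{-1})^2\min\Bigl\{1,\frac Mn\Bigr\}\,\mathrm{OPT}.$$

PROOF. We have $|S|\le M$ and $P(S)\le P(A)\le B$. The first inequality follows from Theorem 4.2 and Lemma 5.1. For the second, $\mathrm{OPT}_B\ge\mathrm{OPT}$, and $e<2.72$ gives $(1-e^{-1})^2<(43/68)^2=1849/4624<\frac25$. □

## 6. CASE STUDY

A small instance justifies the two corrections to [6] mentioned in Sec. 1. Let $B=20$ and $M=2$, and take three keywords that match disjoint sets of tweets.

| Keyword | Matching tweets (cost) | Target tweets |
|---|---|---|
| $u$ | 11 | 11 |
| $v$ | 10 | 9 |
| $w$ | 10 | 9 |

The budget stage takes $u$, after which nothing fits. Since $u$ is also the best single keyword, $S=A=\{u\}$ and $n=1$. The set $\{v,w\}$ satisfies both constraints and is optimal, with usefulness $18$. The achieved rate is therefore $11/18<0.612$.

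First, this rate is below $1-e^{-1}>0.632$. So the budget stage does not have the guarantee assigned to it in [6]. Second, it is below $\frac Mn(1-e^{-1})^2>0.799$. So the factor $M/n$ cannot be used without the minimum when $n<M$.

## 7. CONCLUSION

We have given a self-contained proof of the approximation rate of the keyword selection algorithm in [6], in the form $\frac25\min\{1,M/n\}$, for normalized monotone submodular objectives with positive additive costs. The budget stage needs three applications of one inequality, on intervals chosen so that a single cost parameter remains. The cardinality stage needs only the fact that greedy gains do not increase.
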